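# Two spins in one random matrix environment: decoherence and entanglement caused by sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two non-interacting qubits, coupled to an environment by independent random matrices, can tell that they share it. The environment is maximally mixed and has a discrete spectrum subject to a mild regularity condition. We determine the averaged channel in the limit of weak coupling $\lambda$, uniformly in the dimension of the environment. For degenerate qubits with GOE or GUE couplings, joint and separate environments give the same channel at all times. For GSE couplings, which describe time reversal invariant spins 1/2, they do not. Separate environments then leave a degenerate pair intact at all times, while a joint one destroys it on the time scale $\lambda^{-2}$, through errors that always strike both spins. If the spins have equal splittings, large compared with $\lambda^2$ and small compared with the level spacing, the joint environment also creates entanglement between one spin and a Bell pair formed by the other spin and a spectator. The limiting negativity approaches $1/8$ for large $\lambda^2t$.

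## 1. Introduction

Schemes for protecting several qubits usually assume that the qubits decohere independently. Random matrix theory is a natural place to test this assumption. Pineda, Gorin and Seligman [1] coupled two qubits, by independent matrices from the Gaussian unitary (GUE) or orthogonal (GOE) ensemble, to an environment with a finite Heisenberg time. In linear response they found the same purity decay for one joint environment as for two separate ones. They also remarked that the joint configuration becomes bi-local, that is, a product of one-qubit channels, when the environment is large. The linear response theory was extended in [2], and independent channels serve as an approximation to the joint configuration in [3].

Can the pair nevertheless tell the two configurations apart? Linear response cannot decide this. The difference first appears at fourth order in the coupling, but it may grow with time. There is also a third ensemble to consider. The GOE describes qubits whose time reversal squares to $+1$. For a spin 1/2 it squares to $-1$, and the invariant couplings form the Gaussian symplectic ensemble (GSE) [4].

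We answer the question at weak coupling, uniformly in the size of the environment. For degenerate qubits our results hold at all times. They confirm bi-locality for the GOE and the GUE, and show that it fails for the GSE, where sharing becomes the only source of decoherence. With small equal splittings, the shared environment acts as an entangling channel, although it is at infinite temperature and the interaction it induces has mean zero.

Several physical ingredients are known. A spin is protected by Kramers degeneracy and the associated cancellation of first order terms [5, 6]. A similar cancellation underlies the fidelity freeze [7], and a continuous bath defeats this protection at higher order [8]. Interactions induced at second order go back to Ruderman and Kittel [9]. A common bath can entangle two qubits when the bath operators coupled to them are correlated [10, 11]. Bratus and Pastur [12] found indirect interaction in a large random matrix environment with a continuous limiting spectrum. Here the couplings are independent, and the interaction comes from the fluctuations of individual levels. Our proofs combine Feshbach's elimination [13] with a resolvent flow along characteristics, a method we take from [14]. To our knowledge the limit theorems, the pair-error channel and the entangling effect are new.

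Section 2 describes the model and reduces it to an effective Hamiltonian. Sections 3 and 4 treat one and two qubits. Section 5 concerns the creation of entanglement, and section 6 concludes. The reduction is proved in the appendices.

## 2. General considerations

### 2.1. The model

We couple $n$ qubits, of total dimension $d=2^n$, to an environment with levels $E_1,\dots,E_N$, where $N\ge4$:

$$H=H_{\rm q}+H_{\rm e}+\lambda\sum_{i=1}^nV^{(i)} .\tag{1}$$

Here $H_{\rm q}$ is a sum of one-qubit Hamiltonians. The couplings are independent and have the form

$$V^{(i)}=\sum_{\mu\in I_+}\sigma^{(i)}_\mu\otimes S^{(i)}_\mu+\sum_{\mu\in I_-}\sigma^{(i)}_\mu\otimes {\rm i}A^{(i)}_\mu ,\tag{2}$$

with $\sigma_0=1$. Each $S$ equals $(X+X^T)/\sqrt2$ and each $A$ equals $(X-X^T)/\sqrt2$, for its own $N\times N$ matrix $X$ of independent real standard Gaussians. Up to normalization, the three ensembles are as follows.

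| ensemble | $I_+$ | $I_-$ |
|---|---|---|
| GOE | $0,1,3$ | $2$ |
| GUE | $0,1,2,3$ | $0,1,2,3$ |
| GSE | $0$ | $1,2,3$ |

For the GOE and the GSE, $H_{\rm e}$ is real. By invariance of the couplings we may take it diagonal in all three cases. In the GSE case with $H_{\rm q}=0$, the Hamiltonian commutes with $T=({\rm i}\sigma_2)^{\otimes n}\times$ complex conjugation, and $T^2=(-1)^n$.

The *joint* configuration is (1) with $n=2$. The *separate* configuration consists of two independent copies of (1) with $n=1$.

### 2.2. The environment

The spectrum may be fixed or random, and is independent of the couplings. Choose a level $j$ uniformly at random. Let $\ell_j$ be its distance to the third nearest other level, and put

$$g_j^2=\sum_{k\ne j}(E_j-E_k)^{-2}.$$

Throughout the paper we assume that the family of spectra is *regular*:

$$\lim_{R\to\infty}\ \sup_N\ {\rm Prob}\,(g_j+\ell_j>R)=0 .\tag{3}$$

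This makes the level spacing and the Heisenberg time of order one.

Condition (3) holds if the levels lie in an interval of length $O(N)$ and the mean number of pairs at distance at most $r$ is $O(Nr)$ for all $r>0$. Indeed, $\ell_j$ then has bounded mean, and

$${\rm Prob}(g_j>R)\le\mathbb E\sum_{k\neq j}\min\{1,R^{-2}(E_j-E_k)^{-2}\}=O(1/R).$$

This covers equidistant levels and independent uniform levels. It also covers GOE and GUE spectra scaled to a width of order $N$. There one discards the unlikely event that a level lies far outside the semicircle, and counts pairs with the bound $\mathbb E\,\mathcal N(\mathcal N-1)\le C|I|^2$ for the number $\mathcal N$ of levels in an interval $I$ [15].

### 2.3. The measures

We study the averaged channel

$$\Phi_t(\rho)=\mathbb E\,{\rm tr}_{\rm e}\big[e^{-{\rm i}Ht}(\rho\otimes 1/N)e^{{\rm i}Ht}\big].\tag{4}$$

Averaging over the random pure environment states of [1] gives the same channel. For fixed $H_{\rm e}$, the matrix elements in (4), before averaging, are Lipschitz functions of the Gaussian variables with constant $O(\lambda t/\sqrt N)$. Their variance is therefore $O(\lambda^2t^2/N)$, and a random pure state adds $O(1/N)$. So a single realization reproduces the average over the couplings when $N\gg1+\lambda^2t^2$.

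We use the purity ${\rm tr}\rho^2$ and the concurrence $C$ [16]. We also use the negativity, which is minus the sum of the negative eigenvalues of the partial transpose [17]. Distances between channels are taken in any fixed norm, and ${\rm Ad}\,U$ denotes the map $\rho\mapsto U\rho U^\dagger$.

### 2.4. The effective Hamiltonian

We write $1/N$ as the average of $|j\rangle\langle j|$ and follow one level. At first order the qubits feel the operator

$$a=\sum_i\langle j|V^{(i)}|j\rangle .\tag{5}$$

It is a sum of independent one-qubit terms, whose law depends neither on $j$ nor on the spectrum.

For the GSE, $a$ is a multiple of the identity, because antisymmetric matrices have zero diagonal. The second order then takes over. Let $q_k^{(i)}\in\mathbb R^3$ have the components $(A_\mu^{(i)})_{kj}$. For $k\ne j$ these are independent standard Gaussian vectors, and

$$b_k:=\sum_i\langle k|V^{(i)}|j\rangle=c_k+{\rm i}\sum_iq_k^{(i)}\cdot\sigma^{(i)}$$

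with $c_k$ real. Hence $b_k^\dagger b_k=c_k^2+(\sum_iq_k^{(i)}\cdot\sigma^{(i)})^2$. Up to a multiple of the identity, $\sum_{k\ne j}b_k^\dagger b_k/(E_j-E_k)$ therefore equals

$$h=2\sum_{i<i'}\sum_{\mu,\nu=1}^3J^{ii'}_{\mu\nu}\sigma^{(i)}_\mu\sigma^{(i')}_\nu,\qquad J^{ii'}=\sum_{k\ne j}\frac{q_k^{(i)}(q_k^{(i')})^T}{E_j-E_k}.\tag{6}$$

This operator has no one-spin terms, and it vanishes for $n=1$. For $n=2$ we write $J=J^{12}$.

**Proposition 1.** *As $\lambda\to0$, the following limits hold uniformly in $N$.*

*(i) For GOE or GUE couplings, $n\le2$ and $H_{\rm q}=0$,*
$$\sup_{t\ge0}\big\|\Phi_t-\mathbb E\,{\rm Ad}\,e^{-{\rm i}\lambda ta}\big\|\to0 .$$

*(ii) For GSE couplings, $n\le2$ and $H_{\rm q}=0$,*
$$\sup_{t\ge0}\big\|\Phi_t-\mathbb E\,{\rm Ad}\,e^{-{\rm i}\lambda^2th}\big\|\to0 .$$

*(iii) For GSE couplings, fixed $n$ and $s_0$, and $H_{\rm q}\to0$ at any rate,*
$$\sup_{0\le t\le s_0/\lambda^2}\big\|\Phi_t-\mathbb E\,{\rm Ad}\,e^{-{\rm i}t(H_{\rm q}+\lambda^2h)}\big\|\to0 .$$

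Ordinary perturbation theory does not give these statements. The perturbation has norm of order $\lambda\sqrt N$, which may be arbitrarily large, and in (i) and (ii) small errors in the eigenvalues are multiplied by arbitrarily long times. Appendix A deals with the first difficulty and appendix B with the second. Appendix B also proves the following fact.

**Lemma 2.** *Let $F$ be a continuous real function of $3\times3$ matrices, positively homogeneous of degree one and non-zero almost everywhere. Then $\mathbb E\,e^{{\rm i}sF(J)}\to0$ as $s\to\infty$, uniformly in $N$.*

## 3. One qubit decoherence

Take $n=1$ and $H_{\rm q}=0$.

### 3.1. The GUE and GOE cases

By proposition 1(i), the channel is close at all times to $\Lambda_{\lambda t}$, where $\Lambda_x=\mathbb E\,{\rm Ad}\,e^{-{\rm i}xa}$ describes precession in a static Gaussian field. For the GUE the field is isotropic, and the Bloch vector shrinks by the Kubo–Toyabe factor [18]

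$$\tfrac13+\tfrac23(1-8x^2)e^{-4x^2}.$$

For the GOE the field lies in the $1$–$3$ plane. In both cases the qubit decoheres on the time scale $\lambda^{-1}$.

### 3.2. The GSE case

Now $h=0$, and proposition 1(ii) gives

$$\sup_{N}\,\sup_{t\ge0}\|\Phi_t-{\rm id}\|\to0\qquad(\lambda\to0).\tag{7}$$

Each level of the environment turns into a Kramers doublet, which stores the spin with a small error that does not grow.

## 4. Two qubit decoherence

We keep $H_{\rm q}=0$ and compare the channels $\Phi^{\rm sep}_t$ and $\Phi_t^{\rm joint}$ of the two configurations.

### 4.1. The GUE and GOE cases

**Theorem 3.** *For degenerate qubits with GOE or GUE couplings,*
$$\sup_N\,\sup_{t\ge0}\|\Phi^{\rm joint}_t-\Phi^{\rm sep}_t\|\to0\qquad(\lambda\to0).$$

*Proof.* The two terms of (5) are independent and commute. By proposition 1(i), both channels are therefore uniformly close to $\Lambda_{\lambda t}\otimes\Lambda_{\lambda t}$. ∎

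This establishes the bi-locality proposed in [1], for degenerate qubits in the weak coupling limit.

### 4.2. The GSE case

Let $\theta_1\ge\theta_2\ge\theta_3$ be the singular values of $J$, and define

$$u(s)=\frac13\sum_{\mu<\nu}\mathbb E\big[\cos(4s\theta_\mu)\cos(4s\theta_\nu)\big].\tag{8}$$

**Theorem 4.** *Consider degenerate qubits with GSE couplings. As $\lambda\to0$, uniformly in $N$ and $t\ge0$, we have $\Phi_t^{\rm sep}={\rm id}+o(1)$, whereas*

$$\Phi_t^{\rm joint}(\rho)=\frac{1+3u}{4}\,\rho+\frac{1-u}{12}\sum_{\mu,\nu=1}^3(\sigma_\mu\otimes\sigma_\nu)\,\rho\,(\sigma_\mu\otimes\sigma_\nu)+o(1)\tag{9}$$

*with $u=u(\lambda^2t)$. Moreover $u(0)=1$, and $u(s)\to0$ as $s\to\infty$, uniformly in $N$.*

*Proof.* The first statement is (7). For the second we compute $\mathbb E\,{\rm Ad}\,e^{-{\rm i}sh}$ and apply proposition 1(ii).

The law of $J$ is invariant under independent rotations on the left and on the right. So the channel commutes with all local rotations. It therefore acts as a scalar on each of the three irreducible spaces spanned by the $\sigma_\mu\otimes1$, the $1\otimes\sigma_\nu$ and the $\sigma_\mu\otimes\sigma_\nu$. Each scalar is a normalized trace, which we may evaluate in any local frames, separately for each $J$.

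Choose frames in which
$$h=2\sum_\mu\theta_\mu\,\sigma_\mu\otimes\sigma_\mu ,$$
where $\theta_3$ may have changed sign. The three terms commute. A Pauli string that anticommutes with the terms $\mu$ and $\nu$, and commutes with the third, has autocorrelation $\cos(4s\theta_\mu)\cos(4s\theta_\nu)$. This applies to $\sigma_\mu\otimes\sigma_\nu$ for $\mu\ne\nu$. It also applies to the one-spin Pauli operators along the third axis. The three operators $\sigma_\mu\otimes\sigma_\mu$ are conserved.

The three scalars are thus $u$, $u$ and $(3+6u)/9=(1+2u)/3$. The right-hand side of (9) has the same ones.

Finally, $u$ is an average of terms $\mathbb E\cos4s(\theta_\mu\pm\theta_\nu)$, which tend to zero by lemma 2. ∎

The channel (9) contains no single-spin errors. It shrinks the polarization of either spin by the factor $u$. It takes a Bell pair to the Werner state with weight $(1+2u)/3$, so that

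$$C=\max\{0,u\}+o(1),\qquad {\rm tr}\rho^2=\frac{1+u+u^2}{3}+o(1).\tag{10}$$

As long as the pair is entangled, its concurrence thus equals the polarization that a single spin would retain. The pair ends at the point $C=0$, ${\rm tr}\rho^2=1/3$, where the Werner states become separable. In separate environments it keeps $C=1-o(1)$ at all times.

The channel is far from every bi-local one. For the initial state $|00\rangle$ a bi-local channel gives no correlations, while (9) gives

$$\langle\sigma_3\otimes\sigma_3\rangle-\langle\sigma_3\otimes1\rangle\langle1\otimes\sigma_3\rangle=\tfrac13(1-u)(1+3u)+o(1).$$

The main term tends to $1/3$. Because of the uniformity in $N$, bi-locality fails at every sufficiently small fixed $\lambda$, however large the environment.

The absence of single-spin errors extends to any fixed number of degenerate spins, on the time scale of proposition 1(iii). The operators $\cos sh$ and $\sin sh$ are Hermitian and commute with $T$, while $T$ reverses the sign of every Pauli string of odd weight. Hence $e^{-{\rm i}sh}$ contains only strings of even weight.

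## 5. Entanglement created by the environment

For $H_{\rm q}=0$ the averaged channel cannot create entanglement, for any ensemble and any $\lambda$. Conjugation by a Pauli operator only changes the signs of some matrices in (2). So $\Phi_t$ commutes with all such conjugations, and is a mixture of local Pauli operations.

A small common field changes this. Take

$$H_{\rm q}=\tfrac\Delta2\big(\sigma_3^{(1)}+\sigma_3^{(2)}\big),$$

and define

$$\zeta=J_{11}+J_{22}-{\rm i}(J_{12}-J_{21}),\qquad f(s)=\mathbb E\sin^2(2s|\zeta|).\tag{11}$$

As in [1], a *spectator* is a qubit that is coupled to nothing.

**Theorem 5.** *Consider the joint configuration with GSE couplings. Let $\lambda\to0$, $\Delta\to0$ and $\Delta/\lambda^2\to\infty$. At the time $t=s/\lambda^2$ the following hold, uniformly in $N$ and in bounded $s$.*

*(a) The state $|01\rangle$ has passed to $|10\rangle$ with probability $f(s)+o(1)$.*

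*(b) Let spin 1 start in the state $(|00\rangle+|11\rangle)/\sqrt2$ with a spectator $1'$, and let spin 2 start in $(|0\rangle+|1\rangle)/\sqrt2$. Then the negativity between the pair $11'$ and spin 2 is $f(s)/4+o(1)$.*

*Moreover $f(s)>0$ for $s>0$, and $f(s)\to1/2$ as $s\to\infty$, uniformly in $N$.*

*Proof.* We use proposition 1(iii) and remove the free precession $e^{-{\rm i}H_{\rm q}t}$, which affects neither quantity. The parts of $h$ that do not commute with $H_{\rm q}$ then oscillate in $s$ with frequency at least $\Delta/\lambda^2$. One integration by parts in Duhamel's formula shows that dropping them costs

$$O\big(\lambda^2\Delta^{-1}\|h\|(1+s\|h\|)\big).$$

This tends to zero in probability, since $\mathbb E\,(\|h\|^2\mid j,H_{\rm e})\le Cg_j^2$.

The remaining Hamiltonian is

$$2J_{33}\,\sigma_3\otimes\sigma_3+2\zeta\,|10\rangle\langle01|+2\bar\zeta\,|01\rangle\langle10| .$$

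Put $\phi=2sJ_{33}$ and $c=\cos(2s|\zeta|)$. The evolution multiplies $|00\rangle$ and $|11\rangle$ by $e^{-{\rm i}\phi}$. Each of $|01\rangle$ and $|10\rangle$ survives with amplitude $ce^{{\rm i}\phi}$ and otherwise passes to the other. This proves (a).

For (b), note that rotating all $q_k^{(1)}$ about the third axis changes the phase of $\zeta$ and fixes $|\zeta|$ and $J_{33}$. The phase is therefore uniform, and averaging over it removes all coherences between the surviving part and the two exchange terms. Each exchange term is a product state of weight $f/4$, in which qubits $1$ and $1'$ have opposite values.

The surviving part lies in the orthogonal subspace where $1$ and $1'$ agree. Treat this subspace as one qubit. The surviving part is then $\mathbb E|\psi\rangle\langle\psi|$, with

$$\psi=\tfrac12\Big[e^{-{\rm i}\phi}(|00\rangle+|11\rangle)+ce^{{\rm i}\phi}(|01\rangle+|10\rangle)\Big].$$

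We have $\mathbb Ec^2=1-f$. The number $\xi=\mathbb E\,ce^{2{\rm i}\phi}$ is real, by the symmetry $J\to-J$. In the basis $00,11,01,10$ the partial transpose is

$$\frac14\begin{pmatrix}1&1-f&\xi&\xi\\1-f&1&\xi&\xi\\\xi&\xi&1-f&1\\\xi&\xi&1&1-f\end{pmatrix}.$$

Its eigenvalues are $f/4$, $-f/4$ and $(2-f\pm2\xi)/4$. The last two are non-negative, because $|\xi|\le\sqrt{1-f}\le1-f/2$. This proves (b).

Finally, $f(s)>0$ because $J$ has a density (appendix B.2), and $f(s)\to1/2$ by lemma 2. ∎

This entanglement can be distilled. A local measurement of the parity of $11'$ isolates an entangled state of two qubits, and every such state is distillable [19].

The limiting values in theorems 4 and 5 do not depend on the level statistics, but the approach to them does. Gaussian integration gives, for a real $3\times3$ matrix $Y$,

$$\mathbb E\,e^{{\rm i}\,{\rm tr}\,Y^TJ}=\mathbb E\prod_{k\ne j}\det\Big(1+\frac{Y^TY}{(E_j-E_k)^2}\Big)^{-1/2}.\tag{12}$$

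For example, take independent uniform levels on $[0,N]$ and let $N\to\infty$. Then (12) gives $\mathbb E\,e^{{\rm i}y\,{\rm Re}\,\zeta}\to e^{-\pi|y|}$. So $\zeta$ has a planar Cauchy law in the limit, and

$$f(s)\to\pi^2s\,\big[I_0(4\pi s)-\mathbf L_0(4\pi s)\big],$$

where $I_0$ and $\mathbf L_0$ are the modified Bessel and Struve functions.

## 6. Conclusions and outlook

Whether weakly coupled degenerate qubits decohere independently in a common environment depends on the symmetry class. In the orthogonal and unitary classes each qubit is dephased by its own first order field before the induced interaction can act. In the symplectic class that field is absent, and the induced interaction is all that remains. A memory made of such spins would suffer errors in pairs, even though each spin tested alone in the same environment would appear almost perfect. With equal small splittings the same interaction transfers excitations and creates entanglement.

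Our results concern the limit of weak coupling. We have not shown that the GOE and GUE channels become exactly bi-local as $N\to\infty$ at fixed $\lambda$, and we have not treated splittings comparable to the level spacing. It would also be useful to have $u(s)$ in closed form for a GOE spectrum. By (12), this is a problem about ratios of characteristic polynomials of $H_{\rm e}$.

## Appendix A. Elimination of the other levels

To prove uniformity in $N$, we work along an arbitrary sequence with $\lambda\to0$ and $N=N(\lambda)$. We write $O_P(1)$ for quantities bounded in probability, and $o_P(1)$ for those tending to zero in probability. By (3), $g=g_j$ and $\ell_j$ are $O_P(1)$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Constants $C$ depend only on $n$.

### A.1. The resolvent

Write the total coupling as $\sum_{\alpha=1}^pP_\alpha\otimes Y_\alpha$. Each $P_\alpha$ is a Pauli operator or the identity, and the $Y_\alpha$ are independent. Put $\epsilon_\alpha=1$ if $Y_\alpha$ is of type $S$, and $\epsilon_\alpha=-1$ if it is of type ${\rm i}A$.

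Let $\iota\varphi=\varphi\otimes|j\rangle$. With respect to the range of $\iota$ and its complement,

$$H=\begin{pmatrix}E_j+H_{\rm q}+\lambda a&\lambda b^\dagger\\ \lambda b&H'\end{pmatrix},\qquad H'=D+H_{\rm q}+\lambda W .\tag{A.1}$$

Here $D$ is $H_{\rm e}$ without level $j$, and the blocks $a$, $b$ and $W$ are independent. Define

$$G(x)=(x-H')^{-1},\qquad G_0=(E_j-D)^{-1},$$
$$m=\sum_{k\ne j}(E_j-E_k)^{-1},\qquad K=b^\dagger G_0b-pm .$$

For the GSE, $K$ equals $h$ plus a multiple of the identity. We need no bound on $m$.

**Lemma 6.** *Let $H_{\rm q}\to0$ and $x=E_j+pm\lambda^2+y$, where $y=o_P(1)$ is a real function of $a$. Then $G=G(x)$ exists with probability tending to one, and*

$$\|G-G_0\|+\|(G-G_0)b\|+\|b^\dagger(G-G_0)b\|=o_P(1),$$
$$\|G_0\|+\|G_0b\|+\|K\|=O_P(1).$$

*Proof.* Condition on $j$ and the spectrum, and first take $y=0$ and $H_{\rm q}=0$. Realize $\lambda W$ as the value at $\tau=\lambda^2$ of a matrix Brownian motion $W_\tau$. Put

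$$G_\tau=(E_j+pm\tau-D-W_\tau)^{-1}.$$

Itô's formula gives

$${\rm d}G_\tau=G_\tau\,{\rm d}W_\tau\,G_\tau+G_\tau\big(\mathcal S(G_\tau)-pm\big)G_\tau\,{\rm d}\tau ,\tag{A.2}$$

where

$$\mathcal S(M)=\mathbb E\,WMW=\sum_\alpha P_\alpha\big({\rm tr}_{\rm e}M\otimes1+\epsilon_\alpha M^{T_{\rm e}}\big)P_\alpha$$

and $T_{\rm e}$ is the partial transpose on the environment. Let

$$Z_\tau^2=\|G_\tau-G_0\|_2^2+\|{\rm tr}_{\rm e}(G_\tau-G_0)\|_2^2 ,$$

and stop at the first time $\tau_*$ at which $Z_\tau=g$. The inverse exists up to that time, and $\|G_\tau\|_2\le Cg$.

We have ${\rm tr}_{\rm e}G_0=m\cdot1$, and the partial transpose preserves $\|\cdot\|_2$. Hence $\|\mathcal S(G_\tau)-pm\|\le Cg$ before $\tau_*$. The drift in (A.2) then has trace norm at most $Cg^3$. This bounds the drifts of both $G_\tau$ and ${\rm tr}_{\rm e}G_\tau$.

For the martingale part we use $\mathbb E|{\rm tr}\,WM|^2\le C\|M\|_2^2$, valid for every fixed $M$. It gives

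$$\mathbb E\|MWM\|_2^2+\mathbb E\|{\rm tr}_{\rm e}(MWM)\|_2^2\le C\|M\|_2^4 .$$

The Itô isometry now yields

$$\mathbb E\,Z^2_{\lambda^2\wedge\tau_*}\le C(\lambda^2g^4+\lambda^4g^6),\qquad {\rm Prob}(\tau_*\le\lambda^2)\le C(\lambda^2g^2+\lambda^4g^4).$$

Thus

$$\|G-G_0\|_2+\|{\rm tr}_{\rm e}(G-G_0)\|_2=o_P(1).\tag{A.3}$$

By the resolvent identity, restoring $y$ and $H_{\rm q}$ changes $G$ in trace norm by at most $Cg^2\|y-H_{\rm q}\|$, on the event that $g\|y-H_{\rm q}\|$ is small. So (A.3) holds in general.

Finally, $b=\sum_\alpha P_\alpha\otimes y_\alpha$, where the $y_\alpha$ are independent real standard Gaussian vectors, up to factors ${\rm i}$. For $M$ independent of $b$, the mean and variance of Gaussian quadratic forms give

$$\mathbb E\|Mb\|_2^2+\mathbb E\Big\|b^\dagger Mb-\sum_\alpha P_\alpha({\rm tr}_{\rm e}M)P_\alpha\Big\|_2^2\le C\|M\|_2^2 .$$

Apply this with $M=G-G_0$ and with $M=G_0$. ∎

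### A.2. Proof of proposition 1(iii)

For the GSE, $a=v\cdot1$ with $v$ a real Gaussian. Put $x=E_j+pm\lambda^2+\lambda v$. Let $H_{\rm q}=\sum_\omega\omega\,\Pi_\omega$ be the spectral decomposition, and define

$$\Psi=\sum_\omega\big(\iota+\lambda G(x+\omega)b\big)\Pi_\omega .$$

Lemma 6 gives $\Psi=\iota+O_P(\lambda)$. Multiplying out (A.1), we find

$$(H-x-\omega)\Psi\Pi_\omega=\lambda^2\,\iota\big(b^\dagger G(x+\omega)b-pm\big)\Pi_\omega=\lambda^2\,\iota\,\big(K+o_P(1)\big)\Pi_\omega .$$

Summing over $\omega$ gives $(H-x)\Psi=\Psi(H_{\rm q}+\lambda^2K)+o_P(\lambda^2)$. By Duhamel's formula,

$$\big\|e^{-{\rm i}t(H-x)}\iota-\iota\,e^{-{\rm i}t(H_{\rm q}+\lambda^2K)}\big\|\le O_P(\lambda)+t\,o_P(\lambda^2).$$

Scalars do not affect the channel, and the left-hand side is at most 2. Averaging proves (iii). ∎

## Appendix B. Uniformity in time

Let $H_{\rm q}=0$ and $n\le2$. For the GOE and the GUE put $v=0$, $\kappa=\lambda$ and $h_0=a$. For the GSE let $a=v\cdot1$, and put $\kappa=\lambda^2$ and $h_0=K$. In all cases set

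$$x=E_j+pm\lambda^2+\lambda v,\qquad G=G(x),\qquad\Psi=\iota+\lambda Gb .$$

From (A.1) and lemma 6,

$$\Psi=\iota+O_P(\lambda),\qquad (H-x)\Psi=\kappa\,\iota\,\big(h_0+o_P(1)\big).\tag{B.1}$$

### B.1. Counting eigenvalues

The *window* $|E-x|<1/\|G\|$ contains at most $d$ eigenvalues of $H$, counted with multiplicity. Otherwise their span would contain a unit vector $\chi$ orthogonal to the range of $\iota$. This would give $\|(H'-x)\chi\|\le\|(H-x)\chi\|<1/\|G\|$, which is impossible.

For the GSE with $n=1$, all eigenvalues have even multiplicity by Kramers' theorem. So the window contains at most one distinct eigenvalue. By (B.1), the part of $\Psi$ with energy outside the window has norm at most $\|G\|\,\|(H-x)\Psi\|=o_P(1)$. Hence $e^{-{\rm i}Ht}\iota$ equals a phase times $\iota$, up to an error $o_P(1)$ that is uniform in $t$. This proves (ii) for $n=1$.

### B.2. A radial variable

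In the remaining cases, $h_0$ is a multiple of the identity plus an operator $L(w)$ that is linear in a real vector $w$ of fixed dimension.

For the GOE and the GUE, $w$ consists of the Gaussian coefficients of the $\sigma_\mu^{(i)}$, $\mu\ne0$, in $a$. We condition on all other variables.

For the GSE, $w=J$. Let $Q_i$ be the $3\times3$ matrix whose columns are the $q_k^{(i)}$ of the three levels nearest to $E_j$. Then

$$J=J'+MQ_2^T,\qquad M=Q_1\,{\rm diag}\big((E_j-E_k)^{-1}\big),$$

where $J'$ collects the other levels. We condition on everything except $Q_2$. By (3), $J'$, $M$ and $M^{-1}$ are $O_P(1)$.

In every case, then, the conditional law of $w$ is a non-degenerate Gaussian whose mean, covariance and inverse covariance are $O_P(1)$. Also, $L(w)$ has simple spectrum for almost every $w$. For the GOE and the GUE its eigenvalues are signed sums of the lengths of the local fields. For the GSE their differences are $4(\pm\theta_\mu\pm\theta_\nu)$ with $\mu\ne\nu$.

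Write $w=r\hat w$ with $|\hat w|=1$. By a *ray* we mean a choice of $\hat w$ and of the conditioning variables. Fix $\eta>0$. There is $\gamma>0$ such that, at a cost of probability $\eta$, we may keep only $r\in I=[\gamma,1/\gamma]$ and only rays on which

- the Gaussian parameters just listed are bounded by $1/\gamma$, and
- the eigenvalue gaps of $L(\hat w)$ are at least $\gamma$.

The remaining expectation is an average over rays of integrals $\int_I\pi(r)(\cdots)\,{\rm d}r$. The weight $\pi$ is the Gaussian density in polar coordinates, so $|\pi|+|\pi'|\le C_\eta$.

Along a ray, $G$ is constant, and $a$ and $b$ are affine in $r$ with derivatives of norm at most $C_\eta$. If the estimates of lemma 6 hold at one point of $I$, they therefore hold on all of $I$, with constants depending on $\eta$. After discarding further rays, of probability at most $\eta+o(1)$, we may assume that the $O_P(1)$ terms in lemma 6 and (B.1), and $h_0$, are bounded on $I$. We may likewise assume that the $o_P(1)$ terms tend to zero uniformly on $I$.

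### B.3. Eigenvalues along a ray

Let $\varphi_l$ and $e_l$ be the eigenvectors and eigenvalues of $L(\hat w)$. They do not depend on $r$. The eigenvalues of $h_0$ are $e_0(r)+re_l$, where $e_0$ is the scalar part. By (B.1),

$$\big\|\big(H-x-\kappa(e_0+re_l)\big)\Psi\varphi_l\big\|=o(\kappa).$$

So $H$ has $d$ distinct eigenvalues

$$z_l=x+\kappa\big(e_0+re_l+o(1)\big).$$

By B.1 they are simple and are the only ones in the window. Each is at distance at least $\kappa\gamma^2/2$ from the rest of the spectrum. Its normalized eigenvector is therefore $\iota\varphi_l+o(1)$, after a choice of phase. With $\Pi_l=|\varphi_l\rangle\langle\varphi_l|$ we obtain, uniformly in $t$,

$${\rm tr}_{\rm e}\big[e^{-{\rm i}Ht}\iota\rho\,\iota^\dagger e^{{\rm i}Ht}\big]=\sum_{l,l'}e^{-{\rm i}t(z_l-z_{l'})}\,\Pi_l\,\rho\,\Pi_{l'}+o(1).\tag{B.2}$$

We also need the derivatives of the $z_l$ with respect to $r$, which we denote by a dot. They follow from the Hellmann–Feynman formula.

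For the GOE and the GUE, $\dot H=\lambda\,\iota L(\hat w)\iota^\dagger$, so $\dot z_l=\lambda(e_l+o(1))$.

For the GSE, $\dot H=\lambda(\dot b\,\iota^\dagger+\iota\,\dot b^\dagger)$. Write the eigenvector as $\iota\varphi+\chi$, with $\chi$ orthogonal to the range of $\iota$ and $\varphi=\varphi_l+o(1)$. The eigenvalue equation gives $\chi=\lambda G(z_l)b\varphi$. The resolvent identity and lemma 6 give $G(z_l)b=G_0b+o(1)$. Hence

$$\dot z_l=2\lambda^2\,{\rm Re}\langle G_0b\varphi_l,\dot b\varphi_l\rangle+o(\lambda^2)=\lambda^2\langle\varphi_l,\dot K\varphi_l\rangle+o(\lambda^2)=\lambda^2\big(\dot e_0+e_l+o(1)\big).$$

For $l\ne l'$ put $F=(z_l-z_{l'})/\kappa$ and $c=e_l-e_{l'}$, so that $|c|\ge\gamma$. In all cases we have shown that

$$\sup_I\big(|F-cr|+|\dot F-c|\big)\le\delta,\qquad\delta\to0 .\tag{B.3}$$

### B.4. The oscillatory integral

Put $s=\kappa t$. By (B.3),

$$\Big|\int_I\pi\,\big(e^{-{\rm i}sF}-e^{-{\rm i}scr}\big)\,{\rm d}r\Big|\le C_\eta\,\delta s .$$

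For large $s$ we instead insert $1=\dot F/c+O(\delta/\gamma)$ and integrate by parts. This gives

$$\Big|\int_I\pi\,e^{-{\rm i}sF}\,{\rm d}r\Big|\le C_\eta\big(s^{-1}+\delta\big),\tag{B.4}$$

and the same bound holds with $cr$ in place of $F$.

Use the first estimate for $s\le\delta^{-1/2}$ and the second otherwise. The two integrals then differ by at most $C_\eta\sqrt\delta$ for every $s\ge0$. In the average of (B.2) we may therefore replace $z_l-z_{l'}$ by $\kappa r(e_l-e_{l'})$, uniformly in $t$. The result is the average of ${\rm Ad}\,e^{-{\rm i}\kappa tL(w)}$. The discarded events contribute $O(\eta)$, and $\eta$ is arbitrary. This proves (i) and (ii). ∎

For lemma 2, use the decomposition of B.2, with the condition on the gaps replaced by $|F(\hat w)|\ge\gamma$. On each ray $F(J)=rF(\hat w)$ exactly. So (B.4) with $\delta=0$ gives $|\mathbb E\,e^{{\rm i}sF(J)}|\le\eta+C_\eta/s$ for all $N$. ∎
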